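\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uin}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Best possible Temple--Kato like estimates]{On the best possible two-sided Temple--Kato like estimates for eigenvalue clusters}
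\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let the $m$ lowest eigenvalues of a positive definite operator $\mH$ be approximated by $m$ Ritz values which are separated from the rest of the spectrum by a known relative gap. We find the smallest ratio between guaranteed upper and lower estimates of the logarithmic errors that can be obtained from the moments of $\mH,\I,\mH^{-1},\dots,\mH^{-n}$ on the test space. The answer is exact for all $m,n\geq1$, all gaps and all unitarily invariant norms. For an eigenvalue of multiplicity $m$ it is $1+\sigma_n$ in every norm, where $\sigma_n$ is given by a Chebyshev polynomial. For a cluster it is $1+\sigma_n$ in the trace norm but $1+m\sigma_n$ in the operator norm, and it stays bounded in $m$ only for norms equivalent to the trace norm. For $n=2s$ the lower bound extends to all deterministic procedures which use a bounded number of products and solves with $\mH$, the solves being made in $s$ rounds.
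\end{abstract}

\maketitle

\section{Introduction}

This article determines how tightly the error of a cluster of Ritz values can be bracketed by \textit{a posteriori} information. Our starting point is a theorem of Grubi\v{s}i\'{c} \cite{Gru}. Let $\mH$ be the operator of a positive definite form $h$, with eigenvalues $\lambda_1\leq\lambda_2\leq\cdots$. Let $\mu_1\leq\dots\leq\mu_m$ be the Ritz values from an $m$-dimensional test space, with Ritz vectors $u_i$. The \textit{approximation defects} $\eta_i$ of \cite{Gru} are computed from the $\mu_i$ and the moments $(u_i,\mH^{-1}u_k)$. If $\lambda_1=\lambda_m$ and $\mu_m<\lambda_{m+1}$, then \cite[Theorem 3.4]{Gru} gives
\begin{equation}\label{eq:source}
\uin{\diag(\eta_i^2)}\leq\uin{\diag\big((\mu_i-\lambda_i)/\mu_i\big)}\leq\mathfrak{g}_1^{-1}\,\uin{\diag(\eta_i^2)}
\end{equation}
in every unitarily invariant norm. Here $\mathfrak{g}_1$ is a relative gap, which approaches $1-\lambda_1/\lambda_{m+1}$ as the defects tend to zero.

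Estimate \eqref{eq:source} is two-sided, and the ratio of its two sides depends neither on $m$ nor on the norm. The conclusion of \cite{Gru} points to the case in which the multiple eigenvalue splits into a cluster. We show that no estimate for clusters has both properties, even if a fixed number of higher moments may be used, and we compute the exact loss.

We assume only that $\mu_m\leq(1-\gamma)\rho$ and $\rho\leq\lambda_{m+1}$, with known $\rho>0$ and $0<\gamma<1$. The errors are measured by $\log(\mu_i/\lambda_i)$, which agrees to first order with the measure in \eqref{eq:source}. An estimator may be any function of the Ritz values and the moments $(u_i,\mH^{-j}u_k)$, $1\leq j\leq n$. With
\[
\sigma_n=\frac{1}{\sinh^2(n\artanh\sqrt{\gamma})},\qquad\text{so that}\quad 1+\sigma_1=\frac1\gamma ,
\]
the smallest achievable ratio between an upper and a lower estimate is as follows.
\begin{center}
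\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
norm & $\lambda_1=\lambda_m$ & general cluster\\\hline
trace & $1+\sigma_n$ & $1+\sigma_n$\\
Hilbert--Schmidt & $1+\sigma_n$ & $\frac12\big(\sigma_n\sqrt m+\sqrt{4+4\sigma_n+m\sigma_n^2}\,\big)$\\
operator & $1+\sigma_n$ & $1+m\sigma_n$\\\hline
\end{tabular}
\end{center}
Theorem \ref{thm:main} gives the value for every unitarily invariant norm, together with an estimator which attains it. For $n=1$ the middle column shows that the constant in \eqref{eq:source} is asymptotically the best that any estimator can have. The last column is already forced by clusters of arbitrarily small width.

Section \ref{sec:pencils} constructs the estimator, and Section \ref{sec:main} proves its optimality. In Section \ref{sec:iter} we extend the lower bound to deterministic procedures which solve linear systems with arbitrary right-hand sides. For a fixed gap and a fixed ratio, bracketing the largest error takes of the order of $\log m$ rounds of solves. For the sum of the errors a bounded number of rounds is enough.

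\subsection{A comparison with earlier estimates}
The closest results fall into three groups.
\begin{enumerate}
\item \textit{Estimates for sums of errors.} For clusters, \cite[Proposition 3.7]{Gru} has a lower estimate of trace type which carries the factor $\mu_1/(2\mu_m)$. Grubi\v{s}i\'{c} and Ovall \cite{GO} prove the equivalence of $\sum\eta_i^2$ and the sum of the relative errors with this factor; see also \cite[Theorem 3.1]{GGO}. Cluster robust and guaranteed bounds for sums are given in \cite{Ovt,CDMSV}.
\item \textit{Estimates in other norms.} Upper residual bounds in unitarily invariant norms are proved in \cite{MSZ,ZL}, and sharp bounds for individual Ritz values in \cite{HN}. Estimators for the Hausdorff distance between two clusters are studied in \cite{GGHO}. These works analyse particular bounds or estimators.
\item \textit{Optimal enclosures.} Lehmann's intervals \cite{Leh} and their variants \cite{Bea} are optimal for the data they use. Gauss and Gauss--Radau rules play the same role for moments \cite{GM}. This theory describes what follows from one given set of data. Our question concerns the worst ratio, in a given norm, between the errors which are compatible with the same data.
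\end{enumerate}
To our knowledge, no lower bound on this ratio that is valid for all estimators has been given before, and the matching upper bound for general $n$ is also new.

Several of our tools are classical. Chebyshev filters come from the convergence theory of subspace iteration and the Lanczos method \cite{Par}. For $n=1$ the two pencils of Section \ref{sec:pencils} give the dual harmonic Ritz values and the left-definite Lehmann bounds \cite{Bea}. Measures with equal moments on alternating nodes go back to Chebyshev and Markov \cite{KS}, and they are used for lower bounds on block Krylov methods in \cite{Che}. The adversary in Section \ref{sec:iter} is the resisting oracle of Nemirovsky and Yudin \cite{NY}.

\subsection{A small matrix example}
The effect can be seen for $n=1$, $\rho=1$ and $\gamma=1/2$. For small $t>0$ and $w\in\{t,1\}$ define a matrix of order $m+1$ by
\[
\mH_w^{-1}=\diag(\xi_1,\dots,\xi_{m-1})\oplus\begin{bmatrix}2&t\\ t&w\end{bmatrix},
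\qquad \xi_i=2+\frac{m-i}{2m}\,t^2 .
\]
As test vectors take the first $m$ columns of $\mH_w^{-1/2}$, normalized. The Ritz values are $1/\xi_1,\dots,1/\xi_{m-1},1/2$. Neither they nor the moments $(u_i,\mH_w^{-1}u_k)$ depend on $w$.

The larger eigenvalue of the $2\times2$ block is $2+t^2/(2-w)+O(t^4)$. Up to $O(t^3)$, the vectors of logarithmic errors are therefore
\[
\frac{t^2}{4m}\,(1,1,\dots,1)\quad\text{for }w=t,\qquad
\frac{t^2}{4m}\,(m+1,1,\dots,1)\quad\text{for }w=1 .
\]
The sums differ by the factor $2$, and the maxima by the factor $m+1$. The error which the data reveal is shared by all $m$ eigenvalues, whereas the part which they hide falls on a single one.

\section{Moments and Chebyshev pencils}\label{sec:pencils}

We use the following notation.
\begin{itemize}
\item $\HH$ is an infinite dimensional real or complex Hilbert space. The form $h$ is closed, symmetric and densely defined, and it has a positive lower bound. Its operator is $\mH$, and $\lambda_1\leq\lambda_2\leq\cdots$ are the min--max values of $\mH$.
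\item $u_1,\dots,u_m$ are orthonormal vectors from the domain of $h$ with $h(u_i,u_k)=\mu_i\delta_{ik}$ and $\mu_1\leq\dots\leq\mu_m$. We call $(h,u_1,\dots,u_m)$ a \textit{problem}.
\item $e=(e_1,\dots,e_m)$, where $e_i=\log(\mu_i/\lambda_i)\geq0$, is the \textit{error}.
\item $M_j=[(u_i,\mH^{-j}u_k)]_{i,k=1}^m$ are the \textit{moments}. Thus $M_0=I$, and we set $M_{-1}=\diag(\mu_i)$.
\item $\bb_1,\dots,\bb_m$ are the coordinate vectors, and $\one$ is their sum. Inequalities between vectors are meant entrywise.
\item $\Phi(d)=\uin{\diag(d)}$ for a unitarily invariant norm with $\Phi(\bb_1)=1$. This is a norm on $\R^m$ which is invariant under permutations and monotone on $\R^m_+$, see \cite[Chapter IV]{Bha}.
\item For Hermitian matrices $F$ and $G>0$, the eigenvalues of the pencil $(F,G)$ are the roots of $\det(F-xG)$ in decreasing order. By the Courant--Fischer theorem, the $i$-th of them is at least $x$ if $F-xG$ is nonnegative on a subspace of dimension $i$.
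\end{itemize}

\begin{definition}\label{def:C}
Fix $m,n\geq1$, $\rho>0$ and $0<\gamma<1$. A problem is \textit{admissible} if
\[
\mu_m\leq(1-\gamma)\rho\qquad\text{and}\qquad\rho\leq\lambda_{m+1}.
\]
We denote by $C_n(\Phi)$ the infimum of the numbers $C$ for which some function $\EE$ of $M_{-1},\dots,M_n$ satisfies
\begin{equation}\label{eq:two}
\EE\leq\Phi(e)\leq C\,\EE
\end{equation}
for all admissible problems. If \eqref{eq:two} is required only for the admissible problems with $\lambda_1=\lambda_m$, the infimum is denoted by $C_n^{\rm mult}(\Phi)$.
\end{definition}

The function $\EE$ may depend on $m,n,\rho,\gamma$ and $\Phi$. It need not be continuous or computable.

Let $T_n$ be the Chebyshev polynomial of the first kind, and put
\[
\varphi(t)=T_n(2t-1),\qquad p=\frac1{1-\gamma},\qquad\tau=\varphi(p)>1 .
\]
Since $2p-1=\cosh(2\artanh\sqrt\gamma)$, we have
\begin{equation}\label{eq:sigma}
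\sigma_n=\frac{2}{\tau-1},\qquad 1+\sigma_n=\frac{\tau+1}{\tau-1}.
\end{equation}
On $[0,1]$ we have $|\varphi|\leq1=\varphi(1)$ and $|\varphi'|\leq\varphi'(1)$. On $[1,\infty)$ the polynomial $\varphi$ is increasing and convex.

\subsection{Two pencils}
Consider an admissible problem and the bounded operator $A=\rho\mH^{-1}$. The spectrum of $A$ consists of a subset of $[0,1]$ and of the $m$ eigenvalues $x_i=\rho/\lambda_i>1$. The vectors $\mu_i^{-1/2}\mH^{1/2}u_i$ are the columns of an isometry $Y$, and
\begin{equation}\label{eq:YM}
Y^*A^lY=\rho^l\,M_{-1}^{-1/2}M_{l-1}M_{-1}^{-1/2},\qquad l\geq0 .
\end{equation}
The matrices
\[
X=Y^*AY,\qquad B=Y^*\varphi(A)Y,\qquad B'=Y^*A\varphi(A)Y
\]
are therefore determined by $M_{-1},\dots,M_n$. Here $X=\diag(\xi_i)$ with $\xi_i=\rho/\mu_i\geq p$, and $e_i=\log(x_i/\xi_i)$.

For $x\geq1$ and $t\geq0$ we have $(t-x)(\varphi(t)-\varphi(x))\geq0$. The spectral calculus turns this into
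\begin{equation}\label{eq:key}
B'-\varphi(x)X\ \geq\ x\,\big(B-\varphi(x)I\big),\qquad x\geq1 .
\end{equation}

\begin{lemma}\label{lem:beta}
Let $\beta_j$ and $\beta_j'$ be the eigenvalues of $(B,I)$ and of $(B',X)$. Then $\beta_j'\geq\beta_j\geq\tau$ for $j=1,\dots,m$.
\end{lemma}

\begin{proof}
We claim that $\varphi(t)\geq\tau+\varphi'(p)(t-p)$ for all $t\geq0$. For $t\geq1$ this is convexity. For $0\leq t\leq1$ we use $|\varphi'(t)|\leq\varphi'(1)\leq\varphi'(p)$ to get
\[
\varphi(t)\geq\varphi(1)+\varphi'(p)(t-1)\geq\tau+\varphi'(p)(t-p).
\]
It follows that $B\geq\tau I+\varphi'(p)(X-pI)\geq\tau I$.

Now choose $x\geq p$ with $\varphi(x)=\beta_j$. The right-hand side of \eqref{eq:key} is nonnegative on the span of the first $j$ eigenvectors of $B$. The same then holds for $B'-\beta_jX$, which gives $\beta_j'\geq\beta_j$.
\end{proof}

In particular $B\pm I>0$. Let
\begin{align*}
x_1^-\geq\dots\geq x_m^-&\quad\text{be the eigenvalues of }(B'+X,\,B+I),\\
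x_1^+\geq\dots\geq x_m^+&\quad\text{be the eigenvalues of }(B'-X,\,B-I).
\end{align*}

\begin{proposition}\label{prop:encl}
For every admissible problem, $\xi_i\leq x_i^-\leq x_i\leq x_i^+$. The vectors $e^\pm=(\log(x_i^\pm/\xi_i))_{i=1}^m$ satisfy
\begin{equation}\label{eq:encl}
0\leq e^-\leq e\leq e^+,\qquad\|e^+\|_1\leq(1+\sigma_n)\|e^-\|_1 .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:key} with $x=\xi_i$,
\[
B'+X-\xi_i(B+I)\geq(\varphi(\xi_i)+1)(X-\xi_iI).
\]
The right-hand side is nonnegative on $\spn\{\bb_1,\dots,\bb_i\}$, so $x_i^-\geq\xi_i$.

Since $\varphi+1\geq0$ on $[0,\infty)$, we may form $Z=(\varphi(A)+\I)^{1/2}Y$. Then $Z^*Z=B+I$ and $Z^*AZ=B'+X$. The $x_i^-$ are thus the Ritz values of $A$ from the range of $Z$, and $x_i^-\leq x_i$.

The function $f(t)=(t-x_i)(\varphi(t)-1)$ is nonnegative on $[0,1]$ and at $x_1,\dots,x_i$. Fix orthonormal eigenvectors of $A$ for $x_1,\dots,x_m$. The vectors $v$ for which $Yv$ is orthogonal to the last $m-i$ of them form a space of dimension at least $i$. On this space
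\[
Y^*f(A)Y=B'-X-x_i(B-I)
\]
is nonnegative. Hence $x_i^+\geq x_i$.

The sums of the entries of $e^\mp$ are given by determinants:
\[
\|e^\mp\|_1=\log\frac{\det(B'\pm X)}{\det X\,\det(B\pm I)}
=\sum_{j=1}^m\log\frac{\beta_j'\pm1}{\beta_j\pm1}
=\sum_{j=1}^m\int_{\beta_j}^{\beta_j'}\frac{dt}{t\pm1}.
\]
By Lemma \ref{lem:beta}, each integral runs upwards over a part of $[\tau,\infty)$. There we have
\[
\frac1{t-1}\leq\frac{\tau+1}{\tau-1}\cdot\frac1{t+1},
\]
and \eqref{eq:sigma} completes the proof.
\end{proof}

\begin{remark}
For $n=1$ the $x_i^-$ are the eigenvalues of $\rho M_1$. The numbers $1-\eta_i^2$ are the eigenvalues of $(M_{-1}^{-1},M_1)$, so $\|e^-\|_1=-\sum\log(1-\eta_i^2)$. In this case \eqref{eq:encl} yields
\[
-\sum_{i=1}^m\log(1-\eta_i^2)\leq\sum_{i=1}^m\log\frac{\mu_i}{\lambda_i}\leq-\frac1\gamma\sum_{i=1}^m\log(1-\eta_i^2),
\]
which is a determinant form of the classical bounds in \cite{Bea}. No factor $\mu_1/\mu_m$ appears.
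\end{remark}

\section{The optimal constant in the presence of clusters}\label{sec:main}

Proposition \ref{prop:encl} bounds the total amount of error which the moments leave undetermined. We now show that all of this amount can occur, and that it can be placed on one eigenvalue.

\subsection{Two operators with the same moments}
The next result is stated for matrices. The orthogonal sum with $\rho\I$ turns each matrix into a bounded operator on $\HH$, without changing the moments, the errors or the admissibility.

\begin{proposition}\label{prop:pair}
Let $m,n,N\geq1$ and $\zeta>0$, and let $d\in\R^m_+$ satisfy $\|d\|_1=1$. There exist two admissible problems, given by positive definite matrices $H_0$, $H_0'$ and test vectors $u_i$, $u_i'$, with the following properties.
\begin{enumerate}
\item[(a)] Their moments $M_j$ coincide for $-N\leq j\leq n$.
\item[(b)] Their eigenvalues coincide, except for the lowest one.
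\item[(c)] Their errors are $e=\epsilon d$ and $e'=\epsilon(d+\sigma\bb_1)$, where $0<\epsilon<\zeta$ and $|\sigma-\sigma_n|<\zeta$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Step 1: two measures.} Let $t_j=\frac12(1+\cos\frac{j\pi}{n})$ for $j=0,\dots,n$. Then $t_0=1$, $t_n=0$ and $\varphi(t_j)=(-1)^j$. For $\delta>0$ with $N\delta^2<\delta<t_{n-1}$ put
\[
S=\{t_0,\dots,t_{n-1}\}\cup\{\delta\}\cup\{\delta^2,2\delta^2,\dots,N\delta^2\}.
\]
Let $x=p+\delta$ and $x'>x$. On the $n+N+3$ points of $S\cup\{x,x'\}$ define the weights
\[
w(y)=\frac{y^N}{\prod_{y'\neq y}(y-y')},
\]
where $y'$ runs over the other points of this set. A divided difference of order $n+N+2$ annihilates all polynomials of lower degree. Therefore
\begin{equation}\label{eq:dd}
\sum_yw(y)\,y^l=0,\qquad-N\leq l\leq n+1 .
\end{equation}

The weights alternate in sign, with $w(x')>0>w(x)$. By \eqref{eq:dd} with $l=0$, the positive and the negative part of $w$ have the same mass $\omega$. Dividing by $\omega$, we obtain probability measures $\nu'$ from the positive part and $\nu$ from the negative part. They have the same moments of orders $-N,\dots,n+1$. Let $\xi$ be their common mean.

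\textit{Step 2: the two errors.} For $y\in S$ we have
\[
w(y)=\frac{b(y)}{(x-y)(x'-y)},\qquad b(y)=\frac{y^N}{\prod_{y'\in S\setminus\{y\}}(y-y')} .
\]
Integration of $x-t$ with respect to $\nu$ and of $x'-t$ with respect to $\nu'$ gives
\[
x-\xi=\frac1\omega\sum_{b(y)<0}\frac{|b(y)|}{x'-y},\qquad
x'-\xi=\frac1\omega\sum_{b(y)>0}\frac{b(y)}{x-y}.
\]
Both sums are nonempty. Put $\epsilon=\log(x/\xi)>0$ and $\sigma=\epsilon^{-1}\log(x'/x)$.

Keep $\delta$ fixed and let $x'\downarrow x$. Then $\omega\geq w(x')\to\infty$, so that $\xi\to x$ and $\epsilon\to0$. Moreover,
\[
1+\sigma=\frac{\log(x'/\xi)}{\log(x/\xi)}\ \longrightarrow\
R_\delta:=\frac{\sum_{b(y)>0}b(y)/(x-y)}{\sum_{b(y)<0}|b(y)|/(x-y)} .
\]

Next let $\delta\to0$. Write $c_j=1/\prod_{k\neq j}(t_j-t_k)$, where $0\leq k\leq n$. The sign of $c_j$ is $(-1)^j$. From the definition of $b$ we get $b(t_j)\to c_j$ for $j<n$ and $b(\delta)\to c_n$. At the remaining nodes $b(l\delta^2)=O(\delta)$, because the numerator has order $\delta^{2N}$ and the denominator has exact order $\delta^{2N-1}$.

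The polynomial $(\tau-\varphi(t))/(p-t)$ has degree $n-1$, so its divided difference at $t_0,\dots,t_n$ vanishes. This means that
\[
(\tau-1)\sum_{j\text{ even}}\frac{|c_j|}{p-t_j}=(\tau+1)\sum_{j\text{ odd}}\frac{|c_j|}{p-t_j}.
\]
Consequently $R_\delta\to(\tau+1)/(\tau-1)=1+\sigma_n$. Choosing first $\delta$ and then $x'$, we can achieve $\epsilon<\zeta$, $|\sigma-\sigma_n|<\zeta$ and $\xi\geq p$.

\textit{Step 3: the matrices.} Set $\xi_m=\xi$ and $\xi_{i-1}=\xi_i\exp(\epsilon d_i)$ for $i=m,\dots,1$. Since $\|d\|_1=1$, we arrive at $\xi_0=x$. Define
\[
A_0=\diag\big(x,\xi_1,\dots,\xi_{m-1},(y)_{y\in S}\big).
\]
For $i<m$ let $z_i$ be the coordinate vector which belongs to the entry $\xi_i$. Let $z_m$ have the component $\nu(\{x\})^{1/2}$ in the first position, zeros in the next $m-1$ positions, and $\nu(\{y\})^{1/2}$ in the position of $y\in S$. Define $A_0'$ and $z_i'$ in the same way, with $x'$ and $\nu'$ in place of $x$ and $\nu$. For $Y=[z_1,\dots,z_m]$ we have
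\begin{equation}\label{eq:diagmom}
Y^*A_0^lY=\diag\Big(\xi_1^l,\dots,\xi_{m-1}^l,\int t^l\,d\nu(t)\Big).
\end{equation}
By Step 1, the primed data give the same matrices for $-N\leq l\leq n+1$.

Put $H_0=\rho A_0^{-1}$ and $u_i=\xi_i^{-1/2}A_0^{1/2}z_i$, and likewise for the primed problem. By \eqref{eq:diagmom} with $l=1$ and $l=0$, the $u_i$ are orthonormal Ritz vectors with Ritz values $\mu_i=\rho/\xi_i$. For matrices, \eqref{eq:YM} holds for all integers $l$. This proves (a), and (b) is clear.

Both problems are admissible, because $\xi_m\geq p$ and $\lambda_{m+1}=\rho/t_0=\rho$. The $m$ largest eigenvalues of $A_0$ are $\xi_0\geq\dots\geq\xi_{m-1}$. Hence $e_i=\log(\xi_{i-1}/\xi_i)=\epsilon d_i$. Passing to $A_0'$ increases $e_1$ by $\log(x'/x)=\epsilon\sigma$ and leaves the other errors unchanged. This proves (c).
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
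Let $m,n\geq1$, $\rho>0$ and $0<\gamma<1$. The following statements hold for every unitarily invariant norm.
\begin{enumerate}
\item[(i)] For clusters,
\begin{equation}\label{eq:main}
C_n(\Phi)=\max_{d\in\R^m_+\setminus\{0\}}\frac{\Phi\big(d+\sigma_n\|d\|_1\bb_1\big)}{\Phi(d)} .
\end{equation}
This value is attained by the estimator $\EE=\Phi(e^-)$.
\item[(ii)] For a multiple eigenvalue, $C_n^{\rm mult}(\Phi)=1+\sigma_n$. This value is attained by $\EE=\Phi(\tilde e)$, where $\tilde e_i=\log(x_1^-/\xi_i)$.
\item[(iii)] Neither constant decreases if we admit only bounded operators and errors below a prescribed positive tolerance. This remains true if the estimator also receives finitely many further moments $M_{-2},\dots,M_{-N}$ and the spectrum of $\mH$ in $[\rho,\infty)$ with its multiplicities.
\end{enumerate}
\end{theorem}

\begin{proof}
Denote the right-hand side of \eqref{eq:main} by $K$, and note that $K\geq1$. By \eqref{eq:encl} we can write $e=e^-+r$ with $r\geq0$ and $\|r\|_1\leq\sigma_n\|e^-\|_1$. Such a vector $r$ is a convex combination of $0$ and the vectors $\sigma_n\|e^-\|_1\bb_k$. The monotonicity, convexity and permutation invariance of $\Phi$ give
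\[
\Phi(e^-)\leq\Phi(e)\leq\max_k\Phi\big(e^-+\sigma_n\|e^-\|_1\bb_k\big)\leq K\,\Phi(e^-).
\]

Conversely, suppose that $\EE$ satisfies \eqref{eq:two}. It takes the same value on the two problems of Proposition \ref{prop:pair}. Hence $\Phi(e')\leq C\EE\leq C\Phi(e)$, that is,
\[
C\geq\frac{\Phi(d+\sigma\bb_1)}{\Phi(d)} .
\]
Letting $\zeta\to0$ and maximizing over $d$, we get $C\geq K$. This proves (i).

For (ii) we first observe that the average of the cyclic shifts of $d\in\R^m_+$ is $m^{-1}\|d\|_1\one$. Therefore
\begin{equation}\label{eq:avg}
m^{-1}\|d\|_1\,\Phi(\one)\leq\Phi(d).
\end{equation}
Let $\lambda_1=\lambda_m$. Then $e=\tilde e+c\one$ with $c=\log(x_1/x_1^-)\geq0$, and $\tilde e\geq e^-$. By \eqref{eq:encl},
\[
mc=\|e\|_1-\|\tilde e\|_1\leq\sigma_n\|\tilde e\|_1 .
\]
Now \eqref{eq:avg} gives
\[
\Phi(\tilde e)\leq\Phi(e)\leq\Phi(\tilde e)+c\,\Phi(\one)\leq(1+\sigma_n)\Phi(\tilde e).
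\]
For the lower bound, apply Proposition \ref{prop:pair} with one test vector and form the orthogonal sum of $m$ copies of each problem. Both sums have a lowest eigenvalue of multiplicity $m$. Their errors are $\epsilon\one$ and $\epsilon(1+\sigma)\one$, so $C\geq1+\sigma_n$.

All pairs of problems used here have bounded operators and arbitrarily small errors. By (a) and (b) they also share the additional data in (iii). This proves (iii).
\end{proof}

\begin{corollary}\label{cor:norms}
In the setting of Theorem \ref{thm:main},
\begin{equation}\label{eq:order}
\frac12\Big(1+\frac{m\sigma_n}{\Phi(\one)}\Big)\leq C_n(\Phi)\leq1+\frac{m\sigma_n}{\Phi(\one)} .
\end{equation}
For the Ky Fan $k$-norm, $1\leq k\leq m$, we have $C_n(\Phi)=1+m\sigma_n/k$. For the Hilbert--Schmidt norm,
\[
C_n(\Phi)=\tfrac12\Big(\sigma_n\sqrt m+\sqrt{4+4\sigma_n+m\sigma_n^2}\Big).
\]
If $n$, $\gamma$ and a unitarily invariant norm on the operators of finite rank are fixed, then $C_n(\Phi)$ is bounded in $m$ if and only if this norm is equivalent to the trace norm.
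\end{corollary}

\begin{proof}
The upper bound in \eqref{eq:order} follows from the triangle inequality and \eqref{eq:avg}. For the lower bound take $d=\one$ and use $\Phi(\one+m\sigma_n\bb_1)\geq\max\{\Phi(\one),m\sigma_n\}$. For the Ky Fan norms, $d=\one$ attains the upper bound.

For the Hilbert--Schmidt norm, \eqref{eq:main} is the spectral norm of the entrywise nonnegative matrix $I+\sigma_n\bb_1\one^*$. This equals the larger singular value of
\[
\begin{bmatrix}1+\sigma_n&\sigma_n\sqrt{m-1}\\0&1\end{bmatrix},
\]
which is the stated number.

Finally, $\Phi(d)\leq\|d\|_1\leq(m/\Phi(\one))\,\Phi(d)$, and the second inequality is an equality for $d=\one$. Thus $m/\Phi(\one)$ is bounded in $m$ exactly when the norm is equivalent to the trace norm.
\end{proof}

\begin{remark}
Let $r_i=(\mu_i-\lambda_i)/\mu_i$ be the relative errors in \eqref{eq:source}. We have $r_i\leq e_i\leq(\mu_i/\lambda_i)r_i$. Since the errors in Proposition \ref{prop:pair} tend to zero, all our lower bounds hold unchanged for $\Phi(r)$. Our two-sided estimates hold for $\Phi(r)$ after the lower estimate is divided by $\max_i\mu_i/\lambda_i$, and this factor is at most $\exp\|e^+\|_\infty$.
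\end{remark}

\begin{remark}
For two related quantities no finite constant exists, whatever the value of $n$.

The first is the error of $\mu_1$ alone, when $m\geq2$. If $d_1=0$ in Proposition \ref{prop:pair}, then $e_1=0<e_1'$ for small $\zeta$.

The second is the error of a single test vector for $\lambda_2$. Take points $y_0>x>1>y_1>\dots>y_{n+2}>0$ and a probability measure with mean $x$ which charges each of them. As in Step 3 above, it defines a test vector whose Ritz value equals $\lambda_2=\rho/x$. Move the atom at $x$ slightly. By solving a Vandermonde system, we restore the moments of orders $0,\dots,n+1$ through small changes of the weights at $y_1,\dots,y_{n+2}$. The data are the same as before, but the error is no longer zero. So the estimate for higher eigenvalues in \cite[Theorem 3.3]{Gru} has no lower counterpart.
\end{remark}

\section{Iterative computations}\label{sec:iter}

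The moments $M_0,\dots,M_{2s}$ are available after $s$ steps of inverse subspace iteration. It is natural to ask whether other right-hand sides would give better estimates.

\subsection{Arbitrary right-hand sides}
By a \textit{procedure with $s$ rounds} we mean a deterministic procedure of the following kind. It receives the Ritz pairs $(\mu_i,u_i)$. It may ask for $\mH^{-1}v$, and also for $\mH v$ or $h(v,v')$ when these are defined. The vectors may depend in any way on the input and the earlier answers. The questions about $\mH^{-1}$ are asked in at most $s$ groups, and each group is submitted in full before it is answered. The total number of questions is bounded by some $L$ which does not depend on the problem. The output is a number $\EE$.

\begin{theorem}\label{thm:rounds}
Let $s\geq1$. The smallest $C$ for which some procedure with $s$ rounds satisfies \eqref{eq:two} on all admissible problems is $C_{2s}(\Phi)$.
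\end{theorem}

\begin{proof}
The vectors $\mH^{-j}u_i$, $j\leq s$, are computed in $s$ rounds, and they determine $M_0,\dots,M_{2s}$. So $C_{2s}(\Phi)$ is attained.

For the lower bound, fix a procedure with bound $L\geq1$. Take the two problems of Proposition \ref{prop:pair} with $n=2s$ and $N=2L$. The operators constructed below are bounded, so a question about $h(v,v')$ can be treated as one about $\mH v'$. Put
\[
\LL_{a,b}=\spn\{H_0^ju_i:\ -a\leq j\leq b,\ 1\leq i\leq m\}.
\]

While answering the questions we maintain an isometry $J:\LL_{a,b}\to\HH$ and a finite dimensional space $\ZZ\subset\HH$ which is orthogonal to the range of $J$. Initially $a=b=0$ and $\ZZ=\{0\}$, and the procedure receives the pairs $(\mu_i,Ju_i)$.

When a group of solves is submitted, we first enlarge $\ZZ$ so that each submitted vector has the form $v=Jg+z$, with $g\in\LL_{a,b}$ and $z\in\ZZ$. We then increase $a$ by one and extend $J$ isometrically, keeping its range orthogonal to $\ZZ$. This is possible because $\HH$ is infinite dimensional. We answer with $JH_0^{-1}g+\rho^{-1}z$. A question about $\mH v$ is handled in the same way, except that we increase $b$ and answer with $JH_0g+\rho z$.

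When the procedure stops, $a\leq s$ and $b\leq L$. Extend $J$ to an isometry on the whole space of $H_0$, with range orthogonal to $\ZZ$. All answers are then correct for
\[
\mH=JH_0J^*+\rho(\I-JJ^*).
\]

By (a), the families $\{H_0^ju_i\}$ and $\{(H_0')^ju_i'\}$, $-a\leq j\leq b$, have the same Gram matrix. Hence $U:(H_0')^ju_i'\mapsto H_0^ju_i$ defines an isometry onto $\LL_{a,b}$. For each $g$ which occurred in a solve, $U(H_0')^{-1}U^{-1}g=H_0^{-1}g$. For each $g$ which occurred in a product, $UH_0'U^{-1}g=H_0g$. Extend $JU$ to an isometry $J'$ on the whole space of $H_0'$, with range orthogonal to $\ZZ$. Then all answers are also correct for
\[
\mH'=J'H_0'J'^*+\rho(\I-J'J'^*),
\]
and the test vectors $J'u_i'=Ju_i$ are the same.

The procedure therefore returns the same number for two admissible problems with errors $e$ and $e'$. We conclude as in the proof of Theorem \ref{thm:main}.
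\end{proof}

In particular, the largest error can be bracketed within a factor $C>1$ in $s\geq1$ rounds if and only if
\[
s\geq\frac{\arsinh\sqrt{m/(C-1)}}{2\artanh\sqrt\gamma}.
\]
For the sum of the errors the condition is the same with $m$ replaced by $1$.

\subsection{Saturation}
Hierarchical estimators compare the given Ritz values with those from a larger space. They rely on the error being reduced by a fixed factor. Let $\mu_i^{(s)}$ be the $m$ lowest Ritz values from
\[
\mathcal{K}_s=\spn\{\mH^{-j}u_i:\ 0\leq j\leq s,\ 1\leq i\leq m\},
\]
and let $e^{(s)}_i=\log(\mu_i^{(s)}/\lambda_i)$. Convergence bounds of Chebyshev type for such spaces are well known; see \cite{Par} and, for bounds in terms of Ritz values alone, \cite{ZKN}. The same pair of problems shows exactly how the cluster size enters the reduction of the largest error.

\begin{corollary}\label{cor:sat}
Let $s\geq1$ and $q=T_s\big(\frac{1+\gamma}{1-\gamma}\big)^{-2}$. Over all admissible problems with $e\neq0$,
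\[
\sup\frac{\|e^{(s)}\|_1}{\|e\|_1}=q,\qquad
\sup\frac{\|e^{(s)}\|_\infty}{\|e\|_\infty}=\min\{1,mq\}.
\]
\end{corollary}

\begin{proof}
Take $n=2s$. The identity $T_{2s}+1=2T_s^2$ shows that $q=\sigma_n/(1+\sigma_n)$. It also shows that the numbers $\rho/x_i^-$ are the Ritz values of $\mH$ from the span of the vectors $T_s(2A-\I)u_i$, which lies in $\mathcal{K}_s$. Hence $0\leq e^{(s)}\leq e-e^-$, and \eqref{eq:encl} gives $\|e^{(s)}\|_1\leq q\|e\|_1$. It follows that $\|e^{(s)}\|_\infty\leq\min\{1,mq\}\|e\|_\infty$.

The value $\mu_1^{(s)}$ is determined by $M_{-1},\dots,M_{2s}$, so it is the same for the two problems of Proposition \ref{prop:pair}. It is not smaller than the lowest eigenvalue of $H_0$. In the primed problem the error of $\mu_1^{(s)}$ is therefore at least $\epsilon\sigma$. As $\zeta\to0$, the two suprema are bounded from below by $\sigma_n/(1+\sigma_n)=q$ and by $\sigma_n/\|d+\sigma_n\bb_1\|_\infty$, respectively.

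If $mq\leq1$, choose $d=m^{-1}(1+\sigma_n)\one-\sigma_n\bb_1$, which is nonnegative. The second bound is then $mq$. If $mq>1$, then $m\geq2$ and $\sigma_n>1/(m-1)$. The choice $d=(\one-\bb_1)/(m-1)$ now gives the bound $1$.
\end{proof}

\section{Conclusion}
For a multiple lowest eigenvalue, the estimate \eqref{eq:source} is asymptotically optimal, and the best use of $n$ moments replaces its constant by $1+\sigma_n$. Once the eigenvalue is allowed to split, a constant independent of the cluster size is possible only for norms equivalent to the trace norm. This gives a reason why the two-sided estimates for clusters in \cite{Gru,GO} are of trace type.

These are worst case statements under the gap assumption alone. Further structure, such as Galerkin orthogonality combined with elliptic regularity, can give smaller constants, as the asymptotic exactness results of \cite{GO} show. Theorem \ref{thm:rounds} counts rounds of unshifted solves made by deterministic procedures. We have not determined the optimal constants when shifts or randomization are allowed, or when the solves are counted one by one.

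\end{document}
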